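# Sharp Limits on Dynamic Pricing for Age of Information with Uniform Sampling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content provider can keep its information fresh by paying passing users to sample it. Wang and Duan designed such prices for a provider that knows neither the users' arrival times nor their sampling costs. We ask how much any other scheme could save, including one that sees the whole future. For Poisson arrivals with costs spread uniformly over the positive half-line, we solve the clairvoyant problem exactly. For every continuous, strictly increasing age penalty and every discount rate, its infinite-horizon value from a fresh start is determined by a Riccati equation. From this equation we build a posted price that costs at most $\pi^2/4$ times the best clairvoyant truthful auction and $\pi^2/2$ times the complete-information optimum. Both factors are best possible, and both guarantees extend to bounded costs under an explicit condition. Finally, we find the sharp long-run age–payment tradeoff in Wang and Duan's slotted model with uniform costs and a fixed delay. At equal mean age, posted prices must pay at least $0.6266\ldots$ times what their steady-state price pays. The factor is $0.4934\ldots$ for clairvoyant auctions and $0.2467\ldots$ under complete information.

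## 1 Introduction

Reports on traffic, parking or air quality lose their value quickly. The age of information (AoI), which is the time since the latest sample was taken, measures this loss [2], often through a nonlinear penalty [3]. When samples come from a mobile crowd, each one must be paid for, and the provider has to weigh freshness against its budget.

Wang and Duan [1] formulate this tradeoff as a dynamic pricing problem. They identify its two informational obstacles: users arrive at random, and their costs are private. For uniformly distributed costs they derive an approximate price in closed form and compare it numerically with the best price sequence.

That comparison leaves open what the two obstacles cost. A provider might react to the realized age, or learn the users' routes in advance and run an auction among them. To limit all such improvements at once, we need the expected cost of the best schedule in hindsight. This is a shortest-path problem through random points, in which each purchase changes the value of its neighbors. We show that uniform costs make it exactly solvable.

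Our contributions are the following.

- *Exact clairvoyant cost:* For Poisson arrivals with costs uniform on the half-line, the infinite-horizon optimum from age zero is the initial value of a distinguished solution of a Riccati equation (Proposition 3.1). For undiscounted power penalties it has a closed form (Proposition 3.2).
- *A tight prophet inequality for all age penalties:* In that model, an explicit age-dependent price is within $\pi^2/4$ of every clairvoyant truthful auction and within $\pi^2/2$ of complete information. The same holds for bounded costs under condition (11) (Proposition 4.1). With unbounded costs, neither factor can be lowered at any discount rate, even for convex penalties (Proposition 4.2).
- *Sharp limits on improving the pricing of [1]:* In the slotted model with uniform costs and a fixed delay, we bound the long-run payment needed for a given mean age, for all parameter values (Proposition 5.1). The largest possible savings over the steady state of [1] are about $37\%$ for posted prices, $51\%$ for auctions and $75\%$ under complete information. They are approached as the mean age grows.

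Section 2 sets up the model, and Section 3 solves the clairvoyant problem. Section 4 proves the prophet inequality. Section 5 treats the slotted system, and Section 6 concludes.

### 1.1 Related Work

The closest follow-up to [1] is by Li and Duan [4], who let prices depend on the realized age and compute them by dynamic programming. Their benchmark is the online optimum. Zhang et al. [5] apply Myerson's theory [6] to fixed sources whose private costs do not change over time. Saurav and Vaze [7] bound competitive ratios under random arrivals with a fixed update cost. Hsu and Tseng [8] allow adversarial costs, and their ratio grows with the cost range. To our knowledge, neither the clairvoyant value nor a tight ratio against it was known for independent uniform costs.

Outside AoI, Livanos and Mehta [9] prove prophet inequalities for a single purchase, where uniform costs give the classical limiting ratio 2 (see also [10]). Chi and Perez-Salazar [11] study repeated purchases of contracts of arbitrary length. Their offline optimum is a sum of running minima, and their constant $2.472$ is distinct from our $\pi^2/4\approx2.467$.

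We borrow several ideas. Monotonicity of the last purchase time is the planning-horizon property of Wagner and Whitin [12]. Using memorylessness to follow a random optimum is familiar from shortest paths [13] and Poisson convex hulls [14]. Lemma 2.1 is Myerson's argument, and Lemma 4.1 is a standard verification argument. The Airy solution in Lemma 5.1 is also familiar from minimizing Fisher information under a mean constraint.

## 2 System Model and Problem Formulation

We begin with the continuous-time process underlying [1] and return to slots in Section 5. A user is a pair $(s,c)$ of an arrival time and a sampling cost. Users form a Poisson process $\Pi$ of constant intensity $\nu>0$ on $(0,\infty)\times(0,b)$. For finite $b$, they arrive at rate $\lambda=\nu b$ with costs uniform on $(0,b)$. We also allow $b=\infty$, which idealizes a zone whose prices never reach the top of the cost range.

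The age $A(t)$ starts at $0$, grows at unit speed, and returns to $0$ at each purchase. Throughout, the *age penalty* $h:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $h(0)=0$. Fix a discount rate $\beta\ge0$ and write $I(x)=\int_0^xe^{-\beta y}dy$. If user $i$ is paid $P_i\ge0$, the provider's normalized cost is

$$
J_T=\frac1{I(T)}E\Big[\int_0^Te^{-\beta t}h(A(t))\,dt+\sum_{s_i\le T}e^{-\beta s_i}P_i\Big].
$$

We compare three classes of policies, all of which may randomize.

- *Posted pricing.* The provider posts a predictable price $p(t)\le b$, and an arriving user accepts if $c\le p(t)$. Purchases occur at rate $u=\nu p$, and payments accrue at expected rate $u^2/\nu$.
- *Clairvoyant auction.* The provider knows all arrival times in $[0,T]$ and collects all cost reports before deciding. Truthful reporting must maximize each user's expected utility given its own cost, and that utility must be nonnegative.
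- *Complete information.* The provider sees $\Pi$ and pays each selected user exactly its cost.

Let $U_{\rm post}$, $U_{\rm auc}$ and $U_{\rm full}$ denote $\limsup_{T\to\infty}\inf J_T$ over the respective classes. These are long-run average costs when $\beta=0$, and normalized discounted costs otherwise.

**Lemma 2.1.** *An auction's expected discounted payment is at least twice the expected discounted cost of its selected users. Equality is attainable for any selection rule under which lowering a selected user's report keeps it selected.*

**Proof:** Fix an arrival time. Let $x(c)$ and $P(c)$ be the selection probability and expected payment at report $c$. The utility $P(c)-cx(c)=\max_{c'}[P(c')-cx(c')]$ is convex and nonnegative, with derivative $-x(c)$ almost everywhere. Hence $P(c)\ge cx(c)+\int_c^bx$, and so $\int_0^bP\ge2\int_0^bc\,x(c)\,dc$. For a monotone rule, paying each selected user the supremum of its winning reports is truthful and gives equality. Integrate over arrival times. ∎

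## 3 Exact Analysis of the Clairvoyant Provider

In this section $b=\infty$ unless stated otherwise. A *schedule* on $[0,t]$ is a finite set of users arriving by time $t$. Its cost is the discounted age penalty plus the discounted costs of those users.

Let $W(t)$ be the least such cost. Let $\sigma(t)$ be the latest last-purchase time among optimal schedules, with value $0$ for the empty schedule. We study the *terminal age*

$$Z(t)=t-\sigma(t).$$

The optimal schedule is revised as $t$ grows, so $Z$ is not the age process of any one schedule.

### 3.1 Evolution of the Terminal Age

The key fact is that the jump rates of $Z$ involve only its current value.

**Lemma 3.1.** *On $[0,T]$, the process $Z$ grows at unit speed between finitely many downward jumps, and*

$$W(T)=\int_0^Te^{-\beta t}h(Z(t))\,dt.\tag{1}$$

*For every bounded measurable $F$,*

$$
E\sum_{\text{jumps }t\le T}F(t,Z(t-),Z(t))
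=\nu E\int_0^T\!\!\int_0^{Z(t)}F(t,Z(t),y)\,e^{-\beta y}\big[h(Z(t))-h(y)\big]dy\,dt.\tag{2}
$$

**Proof:** Dropping a user with $c>Th(T)$ improves any schedule, so only finitely many users matter. Put $H(s,t)=\int_s^te^{-\beta x}h(x-s)dx$. The best schedule on $[0,t]$ whose last purchase is user $i$ costs

$$K_i(t)=W(s_i)+e^{-\beta s_i}c_i+H(s_i,t),\qquad t\ge s_i.$$

The empty schedule costs $K_0(t)=H(0,t)$, and we set $s_0=0$. Then $W$ is the lower envelope of these curves. Each user's curve starts strictly above $W$, so $W$ is continuous.

If $s_i<s_j$, then $K_j-K_i$ is strictly decreasing. Hence $\sigma$ is a nondecreasing, right-continuous step function. Differentiating the active curve gives (1).

Every jump of $\sigma$ lands on one user, and each user receives at most one jump. We count jumps with the Mecke formula [15, Theorem 4.1]:

$$E\sum_{x\in\Pi}f(x,\Pi)=\nu\int Ef(x,\Pi\cup\{x\})\,dx\qquad(f\ge0).$$

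Fix $\Pi$ and a time $s\in(0,T)$ that is not an arrival time. Let $W,\sigma,Z$ refer to $\Pi$, and define

$$D(t)=e^{\beta s}\big[W(t)-W(s)-H(s,t)\big],\qquad t^*=\sup\{t\le T:\sigma(t)<s\}.$$

We have $D(s)=0$, and (1) gives $D'(t)=e^{-\beta(t-s)}[h(Z(t))-h(t-s)]$ away from jumps. So $D$ increases strictly on $[s,t^*]$ and decreases afterwards.

Now add a user $(s,c)$. Suppose a schedule buys it, and let $t'$ be the next purchase time, or the end of the schedule if there is none. The cost incurred before $t'$ is at least $W(s)+e^{-\beta s}c+H(s,t')$. If $D(t')<c$, this exceeds $W(t')$, and the schedule is not optimal.

Consequently, the new user is never used if $c>D(t^*)$. If $c<D(t^*)$, let $t_c\in(s,t^*)$ solve $D(t_c)=c$. Optimal schedules for horizons before $t_c$ are unchanged.

At horizon $t_c$, a schedule that buys the new user and a later one is not optimal. This follows from the argument above, or because a purchase at the very end is wasteful. The best schedule ending with the new user costs exactly $W(t_c)$. Since $\sigma(t_c)<s$, the new user receives its jump at $t_c$, from age $Z(t_c-)$ to age $t_c-s$.

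In the Mecke integral substitute $c=D(t)$ and then $y=t-s$. The range $\sigma(t)<s<t$ becomes $0<y<Z(t)$. This gives (2) for $F\ge0$, and linearity gives the general case. ∎

Uniformity enters in the last substitution. A nonconstant cost density would be evaluated at $D(t)$, which depends on the past of $Z$.

### 3.2 Infinite-Horizon Cost

**Proposition 3.1.** *There is exactly one $C^1$ function $M$ on $[0,\infty)$ that satisfies $M\ge h$ and*

$$
M'(a)=\big(M(a)-h(a)\big)r(a),\qquad r(a)=\beta+\nu\int_0^ae^{-\beta y}\big(M(a)-h(y)\big)dy.\tag{3}
$$

*The limit $\gamma(\nu)=\lim_{T\to\infty}EW(T)/I(T)$ exists and equals $M(0)>0$.*

**Proof:** *Uniqueness.* Distinct solutions of (3) cannot meet, so suppose $M_1>M_2\ge h$. Their difference $D$ satisfies $r_1=r_2+\nu I(a)D$ with $r_2\ge0$. Hence $D'\ge\nu I(a)D^2$. Since $\int_0^\infty I=\infty$, $D$ blows up at a finite age, a contradiction.

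*Existence and convergence.* Define probability measures

$$\mu_T=I(T)^{-1}\int_0^Te^{-\beta t}\Pr(Z(t)\in\cdot)\,dt.$$

By (1), $\gamma_T:=EW(T)/I(T)=\int h\,d\mu_T$. Buying the cheapest user in every complete unit interval shows that $\gamma_T\le h(2)+e^\beta/\nu$. So every sequence $T\to\infty$ has a subsequence along which $\gamma_T\to\gamma$ and $\mu_T\to\mu$ vaguely on $[0,\infty)$.

Let $\varphi$ be continuous with compact support in $[0,\infty)$, and let $f(z)=\int_0^z\varphi$. Pathwise,

$$
e^{-\beta T}f(Z(T))=\int_0^Te^{-\beta t}(\varphi-\beta f)(Z(t))\,dt+\sum_{\text{jumps }t\le T}e^{-\beta t}\big[f(Z(t))-f(Z(t-))\big].
$$

Take expectations, apply (2), and divide by $I(T)$. The left side tends to zero. Fubini's theorem gives

$$
\int\varphi\,d\mu_T=\int_0^\infty\varphi(a)\Big[\beta S_T(a)+\nu\int_0^ae^{-\beta y}\big(B_T(a)-h(y)S_T(a)\big)dy\Big]da+o(1),
$$

where $S_T(a)=\mu_T((a,\infty))$ and $B_T(a)=\int_{(a,\infty)}h\,d\mu_T$.

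These two functions converge boundedly, for almost every $a$, to $S(a)=1-\mu([0,a])$ and $B(a)=\gamma-\int_{[0,a]}h\,d\mu$. Therefore $\mu$ has the density

$$m(a)=\beta S(a)+\nu\int_0^ae^{-\beta y}\big(B(a)-h(y)S(a)\big)dy.$$

Thus $(S,B)$ solves the homogeneous linear system $S'=-m$, $B'=-hm$, with $S(0)=1$ and $B(0)=\gamma$. The inequalities $S\ge0$ and $B\ge hS$ pass to the limit.

If $S(a_0)=0$, then $S$ vanishes from $a_0$ on. This forces $m(a_0)=0$ and hence $B(a_0)=0$. The solution would then vanish identically, so in fact $S>0$ everywhere.

Now $M=B/S\ge h$ satisfies $M'=(M-h)m/S$, which is (3), and $M(0)=\gamma$. By uniqueness, all subsequences give the same $\gamma$. Finally, if $M(0)=0$, then $M'\le M(\beta+\nu aM)$ forces $M\equiv0$, contradicting $M\ge h$. ∎

Doubling every cost halves the intensity, and the cost-minimizing selection rule is monotone. Lemma 2.1 therefore gives

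$$U_{\rm full}=\gamma(\nu),\qquad U_{\rm auc}=\gamma(\nu/2)\le2\gamma(\nu).\tag{4}$$

The inequality holds because doubling the users' costs at most doubles the cost of a schedule. For finite $b$ fewer users are available, so $U_{\rm full}\ge\gamma(\nu)$ and $U_{\rm auc}\ge\gamma(\nu/2)$.

### 3.3 Closed Form for Power Penalties

**Proposition 3.2.** *Let $\beta=0$ and $h(a)=wa^k$ with $w,k>0$. With $\epsilon=1/(k+2)$,*

$$
\gamma(\nu)=w^{2\epsilon}\Big(\frac{(k+1)(k+2)}{k\nu}\Big)^{1-2\epsilon}\frac{\Gamma(2-2\epsilon)\Gamma(1+\epsilon)}{\Gamma(2-\epsilon)\Gamma(2\epsilon)}.
$$

*In particular, for $k=1$,*

$$\gamma(\nu)=g_{\rm full}\Big(\frac{w^2}{\nu}\Big)^{1/3},\qquad g_{\rm full}=6^{-2/3}\frac{\Gamma(1/3)^2}{\Gamma(2/3)^2}=1.1853\ldots\tag{5}$$

**Proof:** Changing the units of time and money reduces the claim to $w=\nu=1$. Put $\chi=k/((k+1)(k+2))$ and $z=\chi a^{k+2}$. Consider Tricomi's function

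$$\Psi(z)=\frac1{\Gamma(1+\epsilon)}\int_0^\infty e^{-zt}t^{\epsilon}(1+t)^{\epsilon-2}dt.$$

By [16, (13.2.1), (13.2.42), (13.4.4)], it solves $z\Psi''+(2\epsilon-z)\Psi'-(1+\epsilon)\Psi=0$ and equals $\Psi_0(z)+z^{1-2\epsilon}\Psi_1(z)$. Here $\Psi_0$ and $\Psi_1$ are entire, with

$$\Psi_0(0)=\frac{\Gamma(1-2\epsilon)}{\Gamma(2-\epsilon)},\qquad\Psi_1(0)=\frac{\Gamma(2\epsilon-1)}{\Gamma(1+\epsilon)}.$$

Let $G(a)=e^{-z}\Psi(z)$ and $S=-G'/h'$. Both are positive for $a>0$. The equation for $\Psi$ becomes $zG_{zz}+(2\epsilon+z)G_z-(1-\epsilon)G=0$. In the variable $a$, this reads

$$-S'=aG+\frac{k}{k+1}a^{k+1}S.$$

Hence $M=h+G/S>h$ satisfies

$$M'=\frac GS\cdot\frac{-S'}S=(M-h)\Big(aM-\frac{a^{k+1}}{k+1}\Big),$$

which is (3). Since $z^{1-2\epsilon}=\chi^{1-2\epsilon}h(a)$, we have $M(0+)=-\Psi_0(0)/(\chi^{1-2\epsilon}\Psi_1(0))$. This is the stated value, and Proposition 3.1 applies. ∎

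## 4 Dynamic Pricing against the Clairvoyant Provider

We now turn the function $M$ into an online price. In this section we choose the unit of money so that $\nu=2$. A purchase rate $u$ then requires price $u/2$ and costs $u^2/2$ per unit time.

### 4.1 Bounds on the Cost of Posted Prices

Suppose the purchase rate is a function $u(a)$ of the age, and put $R(a)=\exp(-\beta a-\int_0^au)$. Purchases are renewal times. Whenever $\int R<\infty$,

$$\lim_{T\to\infty}J_T=\frac{\int(h+u^2/2)R}{\int R}.\tag{6}$$

For $\beta=0$ this is the renewal-reward theorem. For $\beta>0$, sum over cycles and use $1-Ee^{-\beta L}=\beta\int R$ for the cycle length $L$.

**Lemma 4.1.** *(i) Suppose $u\ge0$ is $C^1$ on $[0,a]$, with $u(0)=0$ and $h+u'-\beta u-u^2/2\le\Lambda$. Then*

$$\int_0^a(h+u^2/2-\Lambda)R\le-u(a)R(a).\tag{7}$$

*(ii) Suppose $V$ is $C^1$ on $[0,\ell]$, with $V(0)=0$ and $h+V'-\beta V-V^2/2\ge\Lambda$. Suppose also that $h(\ell)-\beta V(\ell)-V(\ell)^2/2\ge\Lambda$. Then $\liminf_T\inf J_T\ge\Lambda$, where the infimum is over all posted pricing policies.*

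**Proof:** In (i), the integrand is at most $(u^2+\beta u-u')R=-(uR)'$.

For (ii), extend $V$ by the constant $V(\ell)$. A policy with finite cost and purchase rate $u_t$ satisfies

$$e^{-\beta T}EV(A(T))=E\int_0^Te^{-\beta t}\big(V'-\beta V-u_tV\big)(A(t))\,dt.$$

Add $I(T)J_T$ to both sides and use $u_t^2/2-u_tV\ge-V^2/2$. This gives $J_T\ge\Lambda-e^{-\beta T}\max V/I(T)$. ∎

### 4.2 Design and Analysis of the Price

Let $\gamma=\gamma(\nu/2)$, and let $M$ be the solution of (3) for intensity $\nu/2=1$. Put $\omega=\pi\sqrt{\gamma/8}$, and let $\psi$ solve

$$\psi''-\beta\psi'+\omega^2\psi=0,\qquad\psi(0)=1,\quad\psi'(0)=0.$$

Let $x_0$ be its first positive zero, which exists by Lemma 4.2 below. On $[0,x_0)$, the function $v=-2\psi'/\psi$ satisfies

$$v'=\frac{\pi^2}4\gamma+\beta v+\frac{v^2}2=\frac{\pi^2}4\cdot\frac{\gamma e^{\beta x}}{\psi^2}.\tag{8}$$

The second equality follows by integrating $v''=(\beta+v)v'$.

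The rate $v$ enforces a hard deadline at age $x_0$. Our policy runs it on a slower clock:

$$u(a)=v(\phi(a)),\qquad\phi(a)=\int_0^a\Big(1-\frac{h(y)}{2M(y)}\Big)dy.\tag{9}$$

Since $1/2\le\phi'\le1$, this defines $u$ on $[0,a^*)$, where $a^*=\phi^{-1}(x_0)\le2x_0$. The price at age $a$ is $\min\{u(a)/\nu,b\}$. For finite $b$, the price is $b$ at all ages $a\ge a^*$.

The analysis compares both $\psi$ and $M$ with the convex function

$$Q(x)=\gamma\int_0^x(x-y)e^{\beta y}dy.$$

It satisfies $Q(0)=Q'(0)=0$, $Q'(x)=\gamma e^{\beta x}I(x)$ and $Q''-\beta Q'=\gamma$.

**Lemma 4.2.** *We have $x_0\le\pi/(2\omega)$, and $Q\le1-\psi^2$ on $[0,x_0)$.*

**Proof:** While $\psi>0$, we have $(e^{-\beta x}\psi')'<0$. So on $(0,x_0)$ we may write $\psi=\cos\theta$ with $\theta\in(0,\pi/2)$ increasing. The quantity $\psi'^2+\omega^2\psi^2$ starts at $\omega^2$ and has derivative $2\beta\psi'^2\ge0$. Hence $\theta'\ge\omega$, which bounds $x_0$.

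The equation for $\psi$ gives $\theta''-\beta\theta'=-(\theta'^2-\omega^2)\cot\theta$. Therefore

$$(\theta^2)''-\beta(\theta^2)'=2\omega^2+2(1-\theta\cot\theta)(\theta'^2-\omega^2)\ge\frac{\pi^2}4\gamma.$$

So $e^{-\beta x}(\theta^2-\pi^2Q/4)'$ is nondecreasing. Its limit at $0$ is nonnegative, because $(\theta^2)'\ge0$ and $Q'(0)=0$. It follows that $Q\le(2\theta/\pi)^2\le\sin^2\theta$. ∎

The next lemma is the main step. On the clock $\phi$, one bound controls $M$ for every penalty.

**Lemma 4.3.** *Whenever $Q(\phi(a))<1$,*

$$M(a)\le\frac{\gamma e^{\beta\phi(a)}}{1-Q(\phi(a))}.$$

**Proof:** Put $\tau(a)=\int_0^a(1-h/M)$ and $d(a)=a-\tau(a)$. Both are nondecreasing, and $\phi=\tau+d/2$.

Since $M\ge\gamma$, we have $h(y)\ge\gamma(1-\tau'(y))$. Hence $M(a)-h(y)\le M(a)-\gamma+\gamma\tau'(y)$. Insert this in (3), and use $y\ge\tau(y)$ and $I(a)\le I(\tau)+e^{-\beta\tau}d$:

$$r-\beta\le(M-\gamma)I(a)+\gamma I(\tau)\le MI(\tau)+(M-\gamma)e^{-\beta\tau}d.$$

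Fix $a_1>0$, and let $\tau_1>0$, $d_1$ and $\phi_1$ be the values there. Assume $Q(\phi_1)<1$. Define $q=1-\gamma e^{\beta\tau}/M$. Since $M'=M\tau'r$, on $[0,a_1]$ we have

$$
q'=\frac{\gamma e^{\beta\tau}}M\tau'(r-\beta)\le\tau'\Big[Q'(\tau)+\gamma d_1\big(1-e^{-\beta\tau}(1-q)\big)\Big].\tag{10}
$$

Here we used $d\le d_1$ and $1-e^{-\beta\tau}(1-q)=1-\gamma/M\ge0$.

On $[0,\tau_1]$, consider the convex function

$$\bar q(x)=Q(x)+\gamma d_1\int_0^x\big[1-e^{-\beta y}(1-y/\tau_1)\big]dy.$$

Because $e^{-\beta y}\ge1-\beta y$, the integral up to $\tau_1$ is at most $\tau_1/2+\beta\tau_1^2/6$. Also $Q'(\tau_1)\ge\gamma(\tau_1+\beta\tau_1^2/2)$. Thus

$$\bar q(\tau_1)\le Q(\tau_1)+\frac{d_1}2Q'(\tau_1)\le Q(\phi_1)<1.$$

Convexity and $\bar q(0)=0$ give $\bar q(x)\le x/\tau_1$. Consequently,

$$\bar q'(x)\ge Q'(x)+\gamma d_1\big(1-e^{-\beta x}(1-\bar q(x))\big).$$

By (10), the difference $D=q-\bar q\circ\tau$ satisfies $D'\le\gamma d_1\tau'e^{-\beta\tau}D$ and $D(0)=0$. Hence $D\le0$, and $q(a_1)\le Q(\phi_1)$. The claim follows from $M=\gamma e^{\beta\tau}/(1-q)$ and $\tau_1\le\phi_1$. ∎

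**Proposition 4.1.** *Let $h$ be any age penalty, let $\beta\ge0$, and put $\gamma=\gamma(\nu/2)$. Suppose that $b=\infty$, or that*

$$\int_0^\infty h\Big(\frac4{\sqrt{\nu\gamma}}+x\Big)e^{-\nu bx}dx\le b.\tag{11}$$

*Then the price defined by (9) has $\lim_TJ_T\le\pi^2\gamma/4$. In particular,*

$$U_{\rm post}\le\frac{\pi^2}4U_{\rm auc},\qquad U_{\rm post}\le\frac{\pi^2}2U_{\rm full}.$$

**Proof:** For $a<a^*$, equation (8) and Lemmas 4.2 and 4.3 give $v'(\phi(a))\ge(\pi^2/4)M(a)\ge2M(a)$. Therefore

$$u'=v'(\phi)\Big(1-\frac h{2M}\Big)\le v'(\phi)-h=\frac{\pi^2}4\gamma+\beta u+\frac{u^2}2-h.$$

So (7) holds with $\Lambda=\pi^2\gamma/4$ for every $a<a^*$.

Since $\phi'\le1$, we have $\int_0^au\ge-2\log\psi(\phi(a))$, which tends to infinity as $a\uparrow a^*$. If $b=\infty$, a purchase thus occurs before age $a^*$ almost surely, and (6) and (7) prove the bound.

If $b<\infty$, the increasing rate $u$ reaches its cap $\lambda=2b$ at some age $a_b<a^*$. Moreover, $a^*\le\pi/\omega=4/\sqrt{\nu\gamma}$. By (11),

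$$\int_{a_b}^\infty(h+\lambda^2/2)R\le R(a_b)(b+\lambda/2)=\lambda R(a_b).$$

Adding (7) at $a=a_b$ and using (6) proves the bound again. The two ratios follow from (4) and the remark after it. ∎

Condition (11) says that waiting for one more arrival, starting from age $4/\sqrt{\nu\gamma}$, costs at most $b$ in expectation. For fixed $\nu$ and $h$ of at most exponential growth, it holds for all large $b$.

### 4.3 Tightness of the Two Factors

**Proposition 4.2.** *Let $b=\infty$, and fix any $\beta\ge0$. Over the convex penalties $h(a)=wa^k$ with $w>0$ and $k\ge1$,*

$$\sup\frac{U_{\rm post}}{U_{\rm auc}}=\frac{\pi^2}4,\qquad\sup\frac{U_{\rm post}}{U_{\rm full}}=\frac{\pi^2}2.$$

**Proof:** We first show that, for every intensity $\nu'$ and every $L>0$,

$$\gamma(\nu')\le h(L)+\frac{2e^{\beta L}}{\nu'L^2}.\tag{12}$$

Let $D=M-h(L)$ for the corresponding solution of (3). There is nothing to prove unless $D(0)>0$. In that case $D'\ge\nu'e^{-\beta L}aD^2$ on $[0,L]$. Integration gives $1/D(0)\ge\nu'e^{-\beta L}L^2/2$, which is (12).

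Now take $\theta\in(0,\pi/2)$, $\xi\in(0,1)$ and $\ell>0$, and set

$$h(a)=\frac{2\theta^2}{\ell^2\cos^2\theta}\Big(\frac a\ell\Big)^k,\qquad V(a)=\frac{2\theta}\ell\tan\frac{\theta a}\ell.$$

Both $V'-V^2/2$ and $h(\ell)-V(\ell)^2/2$ equal $2\theta^2/\ell^2$. Lemma 4.1(ii), and (12) with $L=\xi\ell$, give

$$
\ell^2U_{\rm post}\ge2\theta^2-2\beta\ell\theta\tan\theta,\qquad
\ell^2\gamma(\nu')\le\frac{2\theta^2\xi^k}{\cos^2\theta}+\frac{2e^{\beta\ell}}{\nu'\xi^2}.
$$

Let $\ell\to0$ and $k\to\infty$, and then $\xi\to1$ and $\theta\to\pi/2$. The resulting lower bound on $U_{\rm post}/\gamma(\nu')$ tends to $\nu'\pi^2/4$. By (4), the two benchmarks correspond to $\nu'=1$ and $\nu'=2$. Proposition 4.1 gives the matching upper bounds. ∎

The worst case is therefore approached by penalties that act like a hard deadline.

## 5 Age–Payment Tradeoff in the Slotted System

### 5.1 Sharp Bounds for a Single Zone

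We return to the model of [1]. Each slot independently contains a user with probability $\alpha\in(0,1]$, whose cost is uniform on $[0,b]$ with $b<\infty$. We fix the transmission delay at its mean $A_0$ and start from $A(0)=A_0$. A purchase in slot $t$ gives $A(t+1)=A_0$. Otherwise $A(t+1)=A(t)+1$.

Put $X(t)=A(t)+1-A_0$. The three policy classes and Lemma 2.1 carry over unchanged, and a policy may depend on the horizon $T$. A *long-run outcome* $(\bar X,\bar P)$ is a finite limit point, as $T\to\infty$, of the averages of $EX(t)$ and of the expected payment over $T$ slots.

A constant price $p>0$ gives $\bar X=b/(\alpha p)$ and $\bar P=\alpha p^2/b$. In particular, the steady-state price of [1, Proposition 4.1], whenever it lies in $(0,b]$, achieves

$$\bar X^2\bar P=\frac b\alpha.\tag{13}$$

Let $-\zeta=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$, where $\mathrm{Ai}$ is the Airy function.

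**Proposition 5.1.** *For all $\alpha$ and $b$, every long-run outcome satisfies*

$$\bar X^2\bar P\ge\kappa\,\frac b\alpha,\tag{14}$$

*where $\kappa$ depends on the policy class as follows.*

| Policy class | $\kappa$ | Value |
|---|---|---|
| Posted pricing | $16\zeta^3/27$ | $0.6266\ldots$ |
| Clairvoyant auction | $\frac2{243}\big(\Gamma(1/3)/\Gamma(2/3)\big)^6$ | $0.4934\ldots$ |
| Complete information | $\frac1{243}\big(\Gamma(1/3)/\Gamma(2/3)\big)^6$ | $0.2467\ldots$ |

*For every $\alpha$ and $b$, each constant is best possible.*

We first record the online counterpart of (5).

**Lemma 5.1.** *In continuous time, let $b=\infty$, $\beta=0$ and $h(a)=wa$. Over posted prices,*

$$\lim_T\inf J_T=g_{\rm post}(w^2/\nu)^{1/3},\qquad g_{\rm post}=4^{1/3}\zeta.$$

*The limit is attained by a continuous rate $u(a)$ that grows like $\sqrt a$.*

**Proof:** Choose units with $w=\nu=2$, and let $u(a)=-2\mathrm{Ai}'(a-\zeta)/\mathrm{Ai}(a-\zeta)$. By [16, §§9.2, 9.7, 9.9], we have $u(0)=0$, $u\ge0$, $u(a)\sim2\sqrt a$ and $2a+u'-u^2/2=2\zeta$. Equations (6) and (7) give cost at most $2\zeta$.

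Conversely, Lemma 4.1(ii) applies with $V=u$ and $\Lambda=2\zeta-\max\{u'(\ell),0\}$. Since $u$ grows sublinearly, $\liminf_{\ell\to\infty}u'(\ell)\le0$. ∎

**Proof of Proposition 5.1:** Let $g$ denote $g_{\rm post}$ or $g_{\rm full}$, according to the class. In both cases $\kappa=4g^3/27$. We treat auctions last.

*Lower bound.* Let $0=t_0<t_1<\cdots$ be the ticks of an independent unit-rate Poisson clock. Place slot $j$ on $[t_j,t_{j+1})$, and let its user, if any, arrive at $t_{j+1}$. The users then form a Poisson process of intensity $\nu=\alpha/b$ with costs below $b$. Add independent users with costs above $b$, who are never bought.

Run the slotted policy without regard to the slot lengths, and buy nothing after $t_T$. A posted price remains predictable, and the purchases of any policy form a schedule.

During slot $j$, the continuous age is the total length of the preceding $X(j)-1$ slots plus the time elapsed in the current one. The lengths are independent unit exponentials. Given the purchases, the age integral over the slot therefore has mean $(X(j)-1)+1=X(j)$.

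So with $h(a)=wa$, the expected continuous cost up to $t_T$ equals $w\sum_{j<T}EX(j)$ plus the expected payments. The expected cost up to time $(1-\varepsilon)T$ exceeds this by at most $wT^2\Pr(t_T<(1-\varepsilon)T)$, which tends to zero. Apply Lemma 5.1 or (5), and let $\varepsilon\to0$:

$$w\bar X+\bar P\ge g\,(w^2/\nu)^{1/3}\qquad\text{for all }w>0.$$

The choice $w=(2g/(3\bar X))^3/\nu$ gives (14).

*Rescaling for sharpness.* Give each slot length $\Delta$, and multiply costs and payments by $\alpha/(b\Delta)$. A slot now contains a user of cost at most $y$ with probability $y\Delta$, for $y\le\alpha/\Delta$. The rescaled mean age and payment rate are $x=\Delta\bar X$ and $P=\alpha\bar P/(b\Delta^2)$. By the arithmetic–geometric mean inequality,

$$\frac\alpha b\bar X^2\bar P=x^2P\le\frac4{27}(x+P)^3.$$

It suffices to bring $x+P$ arbitrarily close to $g$.

*Sharpness for posted prices.* Take $u$ from Lemma 5.1 with $w=\nu=1$, and post the rescaled price $\min\{u(\Delta X(t)),\alpha/\Delta\}$. As $\Delta\to0$, the probability that a cycle reaches age $a$ tends to $\exp(-\int_0^au)$. It is bounded by a constant times $e^{-a}$, uniformly for small $\Delta$. Dominated convergence in the renewal-reward formula gives $x+P\to g_{\rm post}$.

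*Sharpness for complete information.* Divide time into blocks of length $L$, a multiple of $\Delta$. In each block, buy the schedule that would minimize age plus cost if the block started with $X=1$. Call that minimum $W_\Delta(L)$. In addition, buy every user of rescaled cost at most $\varepsilon$.

The additional purchases cost at most $\varepsilon^2L/2$ per block in expectation, and they only lower the age. The age inherited from earlier blocks matters only until the block's first user of cost at most $\varepsilon$. The inherited age and this waiting time are independent, and each has mean at most $1/\varepsilon$. Hence

$$x+P\le\frac{EW_\Delta(L)+\varepsilon^{-2}}L+\frac{\varepsilon^2}2.$$

We have $W_\Delta(L)\le L^2$, so only users of cost at most $L^2$ matter. As $\Delta\to0$, these converge in law to a finite Poisson process of unit intensity. The slotted and continuous costs of a schedule differ by at most $L\Delta$, and the continuous optimum is continuous in the users' times and costs. Thus $EW_\Delta(L)\to EW(L)$. Letting $\Delta\to0$, then $L\to\infty$, then $\varepsilon\to0$ gives $g_{\rm full}$ by (5).

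*Auctions.* By Lemma 2.1, an auction pays at least twice the cost of its selected users, which doubles the complete-information bound. The block rule above is monotone, so it can be implemented at exactly twice its cost. ∎

Comparing (13) with (14) gives the savings stated in the introduction. Most of the saving available to a truthful mechanism already comes from reacting to the realized age. For linear penalties, the continuous-time ratio $U_{\rm post}/U_{\rm auc}$ in the setting of Lemma 5.1 is only $2^{1/3}\zeta/g_{\rm full}\approx1.083$.

### 5.2 Extension to Squared Expected Age and Multiple Zones

The objective in [1] charges $(EA(t))^2$ plus the expected payment in each slot. By Jensen's inequality and (14), its undiscounted long-run average is at least

$$\min_{x\ge1}\Big[(x-1+A_0)^2+\frac{\kappa b}{\alpha x^2}\Big]$$

for every policy in the class with constant $\kappa$.

Now consider $N$ zones with independent users and arrival probabilities $\alpha_i$. From one zone's viewpoint, the other zones only supply randomization. So (14) holds in each zone even under central control, and Hölder's inequality gives

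$$\Big(\frac1N\sum_i\bar X_i\Big)^2\cdot\frac1N\sum_i\bar P_i\ge\kappa b\Big(\frac1N\sum_i\alpha_i^{-1/3}\Big)^3.$$

For any budget, this bounds from below the long-run average age that the mean field term of [1] estimates.

## 6 Conclusion

With uniform costs, the price of not knowing future arrivals and private costs can be computed exactly. In the uncapped Poisson model, posted prices lose a worst-case factor of exactly $\pi^2/4$ against clairvoyant auctions and $\pi^2/2$ against complete information. In the slotted model, three sharp constants limit how far the steady-state payment of [1] can be reduced at equal mean age.

The prophet inequality is proved for an infinite horizon and a fresh start. Finite horizons remain open. So do nonuniform cost densities, for which the jump rates of the terminal age depend on its past.
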